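# DENSE, SHY SETS OF TARGETS: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stinchcombe's dimension independence theorem says that a consistent sequence of compactly generated two-way cones, in a separable, infinite dimensional Banach space, approximates a dense, shy set of targets at any prescribed rate. This paper gives a short proof of shyness from the theorems of Riesz and Baire. The approximable targets form a σ-compact cone, so there is a direction in which no line contains two of them. Denseness is immediate for nested cones. For non-nested cones it can fail, and it holds at all rates exactly when the functions lying in all but finitely many of the cones are dense. Both conclusions hold for every consistent sequence if the cones are replaced by their cumulative unions, or if the rate is required only along a subsequence.

## 1. INTRODUCTION

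The target in a nonparametric regression is $f(x)=E(Y|X=x)$, regarded as a point in a Banach space $V$. An estimator $\hat f_n$ based on $n$ observations is chosen from a set $C_n\subset V$. If $f_n^*$ is a point of $C_n$ nearest to $f$, then

$$\|\hat f_n-f\|\le \underbrace{\|\hat f_n-f_n^*\|}_{\text{estimation error}}+\underbrace{d(f,C_n)}_{\text{approximation error}}. \tag{1.1}$$

Given $r_n\to0$, let $\mathcal T(r_n)$ be the set of targets whose approximation error is $O(r_n)$.

Theorem 1 of Stinchcombe's *Causal Efficacy and the Curse of Dimensionality*, cited below as [S], concerns consistent sequences of compactly generated two-way cones. It asserts that $\mathcal T(r_n)$ is dense and shy (Haar null), whatever the rate and whatever the number of regressors.

The only earlier proof that I know is the one in [S]. It obtains shyness from a lemma of Stinchcombe (2001) on approximately flat sets and from the theorem that countable unions of shy sets are shy. Both can be dispensed with.

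> For such cones, $\mathcal T(r_n)$ is σ-compact and closed under scalar multiplication. Some vector $v$ is therefore not a difference of two of its elements, and no line parallel to $v$ meets it twice.

The ingredients of this argument are classical.¹ The simplification comes from seeing that they apply directly to $\mathcal T(r_n)$.

The denseness assertion needs a correction. With $\mathcal T(r_n)$ defined from an arbitrary consistent sequence of cones, as in [S], it is false. I prove the theorem for exactly those sequences for which it is true. I also prove two versions that add no hypothesis to those of [S], one for cumulative unions of the cones and one for approximation along subsequences.

Section 2 gives the counterexample. Section 3, which can be read on its own, gives the short proof, and §4 applies it to particular estimators. Section 5 treats subsequences, shows that the denseness condition cannot be weakened, and compares the proofs. Section 6 concludes.

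> ¹ Bounded sets that are uniformly approximable by boundedly compact sets are relatively compact. This is a form of Hausdorff's criterion; see Aksoy and Almira (2013, Theorem 2.2). The choice of a direction outside a difference set is how Hunt, Sauer and Yorke (1992, Fact 8) show that a compact set is shy. These are the closest antecedents, and both arguments are written out below. Shapiro (1964) used Baire's theorem to find badly approximable functions, and Almira and Oikhberg (2010) extend his result to nonlinear schemes. For other senses in which fast approximation is exceptional, see Fraysse (2009) and Matt, Riegler and Voigtlaender (2026).

## 2. MOVING CONES

**2.a. Where Nesting Matters.** The proof of [S, Lemma 3] shows that any given ball contains, for each large $n$, a point within $r_n$ of $C_n$. That point may change with $n$, while membership in $\mathcal T(r_n)$ requires one point to serve for all large $n$. Nested cones supply such a point. Cones that keep moving need not.

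**2.b. A Counterexample.** The regressogram fits a constant on each of a number of equal cells. It is subject to the well-known saturation of splines with equally spaced knots (Gaier (1970), Richards (1972)). The case needed here has a direct proof.

**Example 1.** Let $V=L^2[0,1]$, let $S_k$ be the step functions on $k$ equal cells, and let $C_n=S_{\lceil n^{1/6}\rceil}$. Each $C_n$ is a finite dimensional subspace, and $d(g,C_n)\to0$ for every $g\in V$. The hypotheses of [S, Theorem 1] therefore hold. However, $\mathcal T(n^{-1/2})$ contains only the constants.

*Proof:* The convergence $d(g,C_n)\to0$ holds for continuous $g$, hence for all $g$. Now let $g\in\mathcal T(n^{-1/2})$. Taking $n=k^6$ gives $s_k\in S_k$ with $\|g-s_k\|=O(k^{-3})$.

Put $\delta=1/(k(k+1))$. For $0<i<k$, the knot $i/k$ is at least $\delta$ from every $j/(k+1)$. Thus $s_{k+1}$ is constant on each of the disjoint intervals $(i/k-\delta,\,i/k+\delta)$. If $s_k$ jumps by $b_i$ at $i/k$, the integral of $|s_k-s_{k+1}|$ over that interval is at least $\delta|b_i|$. Summing,

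$$\sum_i|b_i|\le k(k+1)\,\|s_k-s_{k+1}\|=O(1/k).$$

So $s_k$ is within $O(1/k)$ of a constant, and its limit $g$ is constant. ∎

## 3. DIMENSION INDEPENDENT RATES

The setting and definitions are those of [S], with $C_n$ written for $C_{\kappa(n)}$.

**3.a. Targets.** Throughout, $V$ is a separable, infinite dimensional, real Banach space with closed unit ball $\overline U$, and $d(g,C)=\inf_{c\in C}\|g-c\|$. Two textbook facts are used. Compact subsets of $V$ have empty interior (Riesz). A countable union of closed sets with empty interior has dense complement in $V$ (Baire).

**Definition 1.** A Borel set $S\subset V$ is *shy* if some compactly supported probability $\eta$ satisfies $\eta(S+h)=0$ for every $h\in V$. Subsets of such sets are also called shy.

**3.b. Estimators.** The estimator $\hat f_n$ lies in a set $C_n=C_n(\omega)$ that may depend on the data. The law of the data is fixed, and each $d(g,C_n)$ is a random variable.

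**Definition 2.** The sequence $C=(C_n)$ is *consistent* if, for each $g\in V$, $d(g,C_n)\to0$ with probability 1.

The functions $d(\cdot,C_n)$ are 1-Lipschitz. Applying the definition to a countable dense set therefore gives a single event of probability 1 on which

$$d(g,C_n)\to0\quad\text{for all } g\in V. \tag{3.1}$$

**3.c. Geometry.** Write $[B_n\text{ a.a.}]$ for the points lying in all but finitely many of the sets $B_n$, and $[B_n\text{ i.o.}]$ for those lying in infinitely many.

**Definition 3.** A *compactly generated two-way cone* is a set $\mathbb R\cdot E$, where $E\subset V$ is non-empty and compact and $0\notin E$.

**Definition 4.** A *rate* is a sequence of positive numbers $r_n\to0$. The *$O(r_n)$-approximable targets* are

$$\mathcal T_C(r_n)=\{g\in V:\ \sup_n d(g,C_n)/r_n<\infty\}.$$

When the $C_n$ are two-way cones, $d(tg,C_n)=|t|\,d(g,C_n)$, so $\mathcal T_C(r_n)$ is closed under scalar multiplication.

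**3.d. Results.** The two lemmas hold for each $\omega$ and do not use consistency. The first is observed in [S, Lemma 5].

**Lemma 1.** *A compactly generated two-way cone meets every closed ball in a compact set.*

*Proof:* Let $a=\min_{e\in E}\|e\|>0$. A closed ball $B\subset R\overline U$ has the same intersection with $\mathbb R\cdot E$ as with the compact set $[-R/a,R/a]\cdot E$. ∎

**Lemma 2.** *For any sequence $C$ of compactly generated two-way cones and any rate, $T=\mathcal T_C(r_n)$ is σ-compact, and there is a $v\ne0$ such that every line parallel to $v$ meets $T$ at most once. In particular, $T$ is shy.*

*Proof:* $T$ is the increasing union, over $M\in\mathbb N$, of the closed sets

$$K_M=\{g:\ \|g\|\le M\text{ and } d(g,C_n)\le Mr_n\text{ for all }n\}.$$

If $g\in K_M$, points of norm above $2M$ are farther from $g$ than $0\in C_n$ is. Hence $K_M$ lies within $Mr_n$ of the compact set $C_n\cap2M\overline U$. Since $Mr_n\to0$, $K_M$ is totally bounded, and so compact.

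Thus $T-T=\bigcup_M(K_M-K_M)$ is a countable union of compact sets. By Riesz and Baire, there is a non-zero $v\notin T-T$. If $h+sv$ and $h+tv$ both belonged to $T$ with $s\ne t$, we would have

$$v=\frac{h+sv}{s-t}-\frac{h+tv}{s-t}\in T-T,$$

a contradiction. Each translate of $T$ therefore contains at most one point of the segment $[0,1]\cdot v$, and is null for the uniform distribution on that segment. ∎

**Theorem 1.** *Suppose that the estimators of a regression technique belong to a consistent sequence $C$ of compactly generated two-way cones. With probability 1, the following hold for all rates $r_n$.*

*(a) $\mathcal T_C(r_n)$ is shy.*

*(b) $\mathcal T_C(r_n)$ is dense if $[C_n\text{ a.a.}]$ is dense, and in particular if the $C_n$ are nested.*

*(c) Whether or not the $C_n$ are nested, the sets $D_n=C_1\cup\dots\cup C_n$ are compactly generated two-way cones containing the estimators, and $\mathcal T_D(r_n)$ is dense and shy.*

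*Proof:* Part (a) is Lemma 2. For (b), a point of $[C_n\text{ a.a.}]$ has approximation error $0$ for all large $n$, so it belongs to $\mathcal T_C(r_n)$. For nested cones, $[C_n\text{ a.a.}]=\bigcup_nC_n$, which is dense by (3.1). For (c), if $C_n=\mathbb R\cdot E_n$, then $D_n=\mathbb R\cdot(E_1\cup\dots\cup E_n)$. These cones are nested and satisfy (3.1), so (a) and (b) apply to them. ∎

## 4. EXAMPLES

**4.a. Series estimators.** Let $C_n$ be the span of $e_1,\dots,e_{\kappa(n)}$, where $\kappa(n)\uparrow\infty$ and the non-zero $e_k$ have dense span. Each $C_n$ is generated by its compact unit sphere, and the sequence is nested and consistent. Theorem 1(a) and (b) give the conclusion of [S] unchanged.

**4.b. Kernel and locally weighted estimators.** When $C_n$ is the span of finitely many kernels, it is again compactly generated. A changing bandwidth generally destroys nesting, as the changing cells do in Example 1. Given consistency, Theorem 1(a) and (c) apply, as does Theorem 2 below. Part (c) amounts to letting the approximating function use an earlier bandwidth. Like the other results here, it concerns only the approximation error.

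**4.c. Artificial neural networks.** If the hidden units at stage $n$ come from a finite set, the networks form a finite union of finite dimensional subspaces, which is a compactly generated two-way cone. With a continuum of hidden units, the hypothesis must be checked. For instance, in $L^2[0,1]$, two hard limiters with unrestricted thresholds and output weights produce the normalized indicator of any interval. These indicators include an orthonormal sequence, so by Lemma 1 no compactly generated two-way cone contains them all.

## 5. COMPLEMENTS

Nothing in this section is needed for Theorem 1.

**5.a. Approximation Along Subsequences.** The *$O(r_n)$-accumulatable targets* of [S] form the Borel set

$$\mathcal A_C(r_n)=\{g\in V:\ \liminf_n d(g,C_n)/r_n<\infty\}\supset\mathcal T_C(r_n).$$

The proof of [S, Lemma 4] shows that this larger set is shy. A line segment suffices here too, and consistency alone gives denseness. The passage from compact sets to nearby subspaces below is Stinchcombe's approximate flatness. The series defining $v$ is a standard device in results of the type of Bernstein's lethargy theorem.

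**Theorem 2.** *For any consistent sequence $C$ of compactly generated two-way cones, with probability 1, $\mathcal A_C(r_n)$ is dense and shy for all rates $r_n$.*

*Proof:* By (3.1), each of the open sets $\bigcup_{n\ge N}\{g:d(g,C_n)<r_n\}$ is dense. Their intersection lies in $\mathcal A_C(r_n)$ and is dense by Baire's theorem.

For $k\ge1$, the set $I_k=\{n:9^{-k-1}<r_n\le9^{-k}\}$ is finite, so $F_k=\bigcup_{n\in I_k}(C_n\cap k\overline U)$ is compact. Recursively, let $W_k$ be the span of $u_1,\dots,u_{k-1}$ and a finite $9^{-k}$-net for $F_k$, and choose a unit vector $u_k$ with $d(u_k,W_k)=1$. (Take a vector outside $W_k$, subtract a nearest point of $W_k$, and normalize.) Then $v=\sum_k4^{-k}u_k$ satisfies

$$d(v,W_k)\ge4^{-k}-\sum_{j>k}4^{-j}=\tfrac23\,4^{-k}. \tag{5.1}$$

Let $g\in\mathcal A_C(r_n)$. For some $M$ and infinitely many $k$, there are $n\in I_k$ and $c\in C_n$ with $\|g-c\|\le M9^{-k}$. Once $k\ge\|g\|+M$, such a $c$ lies in $F_k$, so $d(g,W_k)\le(M+1)9^{-k}$. It follows that $d(g,W_k)<8^{-k}$ for infinitely many $k$.

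Fix $h\in V$ and put $J_k=\{t\in\mathbb R:d(h+tv,W_k)<8^{-k}\}$. Because $d(\cdot,W_k)$ is a seminorm, $s,t\in J_k$ implies $|s-t|\,d(v,W_k)<2\cdot8^{-k}$. By (5.1), $J_k$ has diameter at most $3\cdot2^{-k}$. The set

$$\{t:h+tv\in\mathcal A_C(r_n)\}\subset[J_k\text{ i.o.}]$$

is therefore Lebesgue null, by the Borel–Cantelli lemma. So every translate of $\mathcal A_C(r_n)$ is null for the uniform distribution on $[0,1]\cdot v$. ∎

**5.b. The Denseness Condition Is Necessary.** Theorem 1(b) covers every sequence of cones for which the assertion in [S] is true.

**Theorem 3.** *Let $C$ be a sequence of compactly generated two-way cones. Then $\mathcal T_C(r_n)$ is almost surely dense for each non-random rate if and only if $L=[C_n\text{ a.a.}]$ is almost surely dense.*

*Proof:* Sufficiency follows from $L\subset\mathcal T_C(r_n)$. For necessity, take a closed ball $B$, and for finite non-empty $I\subset\mathbb N$ put

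$$\delta(I)=\inf_{g\in B}\ \max_{n\in I}d(g,C_n).$$

This is a random variable, since the infimum can be taken over a countable dense subset of $B$.

If $\delta(I)=0$, a minimizing sequence is at vanishing distance from a bounded sequence in one of the cones. By Lemma 1 it has a limit point, which lies in $B$ and in each of the closed sets $C_n$, $n\in I$. Thus $\delta(I)=0$ if and only if $B$ meets $\bigcap_{n\in I}C_n$. The sets $B\cap C_n$ are compact, so the finite intersection property gives

$$B\cap L=\emptyset\iff\text{for each $N$ there is an $N'\ge N$ with }\delta(\{N,\dots,N'\})>0. \tag{5.2}$$

In particular, $H_B=\{B\cap L=\emptyset\}$ is an event. If $L$ is not almost surely dense, separability gives a ball $B$ of positive radius with $P(H_B)>0$.

On $H_B$, use (5.2) to cut $\mathbb N$ into consecutive finite blocks $I_1,I_2,\dots$, each as short as possible subject to $\delta(I_j)>0$. Define positive random variables on $H_B$ by $\rho_n=\delta(I_j)/j$ for $n\in I_j$. For every $g\in B$ and every $j$, some $n\in I_j$ has $d(g,C_n)\ge j\rho_n$.

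Choose constants $0<r_n\le1/n$ with $P(H_B\cap\{\rho_n<r_n\})\le2^{-n}$. By Borel–Cantelli, almost surely on $H_B$, $r_n\le\rho_n$ for all large $n$. Then $d(g,C_n)/r_n$ is unbounded for every $g\in B$. So $\mathcal T_C(r_n)$ misses $B$ with positive probability. ∎

**5.c. Comparisons Across Proofs.** The argument in [S] enlarges $\mathcal T_C(r_n)$ to $\mathcal A_C(r_n)$ and divides the latter into countably many bounded pieces. It shows that each piece is shy by citing Stinchcombe (2001, Lemma 1). It then reassembles the pieces with the countable union theorem, whose proof in Hunt, Sauer and Yorke (1992, Fact 3″) constructs an infinite convolution of measures.

The initial enlargement is what creates the difficulty. For consistent cones, the proof of Theorem 2 shows that $\mathcal A_C(r_n)$ is residual, so no countable family of compact sets covers it. Keeping the constraints for all $n$ preserves compactness. Lemma 2 consequently needs no approximate flatness, no measure estimates, and no property of shy sets beyond their definition. Its conclusion about $\mathcal T_C(r_n)$ is also stronger than shyness, since every translate meets the support of the measure in at most one point.

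## 6. CONCLUSIONS

For compactly generated two-way cones, the two halves of the dimension independence theorem have separate, elementary causes. The approximable targets are shy because prescribing a rate confines them to countably many compact sets. They are dense at all rates precisely when a dense set of targets is eventually represented without error. Consistency guarantees this for nested cones. For non-nested cones it guarantees denseness after passing to cumulative unions or to subsequences.

## REFERENCES

Aksoy, A. G. and J. M. Almira (2013). On approximation schemes and compactness. arXiv:1311.2385.

Almira, J. M. and T. Oikhberg (2010). Approximation schemes satisfying Shapiro's theorem. arXiv:1003.3411.

Fraysse, A. (2009). Why minimax is not that pessimistic. arXiv:0902.3311.

Gaier, D. (1970). Saturation bei Spline-Approximation und Quadratur. *Numerische Mathematik* 16, 129–140.

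Hunt, B. R., T. Sauer and J. A. Yorke (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society* 27, 217–238.

Matt, H., E. Riegler and F. Voigtlaender (2026). Maximally spread out measures and implications for phase transitions in approximation theory. arXiv:2608.30549.

Richards, F. (1972). On the saturation class for spline functions. *Proceedings of the American Mathematical Society* 33, 471–476.

Shapiro, H. S. (1964). Some negative theorems of approximation theory. *Michigan Mathematical Journal* 11, 211–217.

Stinchcombe, M. B. (2001). The gap between probability and prevalence: loneliness in vector spaces. *Proceedings of the American Mathematical Society* 129, 451–457.

[S] Stinchcombe, M. B. Causal efficacy and the curse of dimensionality. Manuscript.
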